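# Outcomes in Place of Covariates

Claude

*Autonomous unpublished manuscript*

## Sharp Limits on Economies of Scope in Data with Many Prediction Targets

**Abstract**

Colla Rizzi (2025) finds economies of scope in training covariates for an agent who predicts one target variable. This paper determines how much of that effect survives with $q$ targets, all recorded on the same $n$ individuals and generated by common Gaussian covariates with independent Gaussian parameters. I hold the prediction covariates fixed and take as a benchmark the value of training on every covariate. There are three main results: (i) an agent who trains only on her prediction covariates secures a share $\max\{0,1-(n+1)/q\}$ of the benchmark, and this is the exact worst case for every $n$ and $q$; (ii) an agent who trains on at most $n/2$ covariates and omits $r$ loses a share of at most $Cr/q$, for a universal constant $C$, and this rate is sharp for $r<n$; and (iii) for fixed $n$ and fixed variances, the loss has an explicit leading term as $q\to\infty$.

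For large $q$, the last result reverses several single-target conclusions. If at least $n$ covariates remain omitted after an acquisition, its gain, summed over all targets, tends to zero. If fewer than $n$ covariates remain omitted, the best ones to add to training are the least variable, and training covariates can be substitutes.

**JEL Classification:** C11, C38, D83, L41.

**Keywords:** Value of Data, Economies of Scope, Empirical Bayes, Data-Driven Mergers.

## 1 Introduction

Firms seldom collect data to make a single prediction. A streaming service predicts demand for many titles, and a biobank studies many traits of the same participants. Because data are nonrival, one might expect a dataset used for a thousand predictions to be worth a thousand times as much as a dataset used for one. If so, the efficiencies from combining datasets would be largest for the most diversified firms.

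Colla Rizzi (2025) gives these efficiencies a statistical foundation. Omitted covariates act as noise, so collecting one of them improves the estimates of all other parameters. The gains accelerate as the noise falls, which he calls the House Party Effect. He concludes that training covariates exhibit economies of scope, that the most variable should be collected first, and that an incumbent always acquires an entrant who holds different covariates.

I ask how far these conclusions extend to an agent with many targets. The same omitted covariates disturb all of her targets. Two individuals with similar unobserved attributes therefore have similar outcomes, and enough outcomes reveal that similarity. This is all she needed the attributes for in training. Three results measure the effect.

First, *there is an exact threshold at $n+1$ targets*. With $q>n+1$, an agent who trains only on her prediction covariates obtains at least a share $1-(n+1)/q$ of the value of training on every covariate. For every $n$ and $q$, I construct economies in which no predictor improves on this guarantee by more than an arbitrarily small amount. With $q\le n+1$, her share can be arbitrarily close to zero.

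Second, *a bounded number of targets makes up for each omitted covariate*. If the agent trains on at most $n/2$ covariates and omits $r$, she loses a share of order at most $r/q$. This holds at every sample size, even if some omitted covariates are too weak to detect. A companion bound allows any number of omitted covariates when $n$ is large relative to $q$.

Third, *with sufficiently many targets, the comparative statics can reverse*. For fixed $n$ and fixed variances, I compute the limit of the total loss as $q\to\infty$. While at least $n$ covariates remain omitted, a finite set of additional training covariates has a total value that tends to zero. When fewer remain, the agent prefers the least variable covariates, and covariates can be substitutes.

All values below are exact Bayesian values. I use neither the working likelihood nor the low-dimensional approximation of Colla Rizzi (2025, Assumptions 1 and 2).

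**Related Literature.** The model and the distinction between training and prediction covariates come from Colla Rizzi (2025). Carballa-Smichowski et al. (2025) document economies of scope in covariates empirically. Wilson (1975) and Jones and Tonetti (2020) study the increasing returns from reusing information. Here those returns persist for prediction covariates, but they are bounded in $q$ for covariates used only in training.

Recovering hidden variables from many outcomes is an established idea in genomics (Leek and Storey 2007; Kang, Ye, and Eskin 2008) and panel econometrics (Bai 2009). Wang et al. (2017) give conditions under which adjusted tests are asymptotically as powerful as tests that observe a fixed number of strong factors. Armstrong, Weidner, and Zeleneev (2022) allow weak factors when estimating a common coefficient. I instead bound the Bayesian value of observing the factors, in finite samples and with no condition on their strength.

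The closest statistical work is Efron and Morris (1972, 1976). Lemma 2 is their calculation, and the guarantee in Proposition 1 is a direct application of it. They analyze unrestricted covariance matrices. I show that the constant cannot be improved even by an agent who knows the distribution of the covariates, obtain a rate that is free of the sample size, and compute the limiting value of every design. The proofs also use shrinkage and integration by parts (James and Stein 1961; Stein 1981), a weighted van Trees argument (Gill and Levit 1995), and the idea of a Gaussian limit experiment (van der Vaart 1998).

## 2 Model Setup

### 2.1 Data-Generating Process

Covariates are indexed by a finite or countable set $\mathcal I$. Target $l\in\{1,\dots,q\}$ of individual $i$ is

$$y^i_l=\sum_{k\in\mathcal I}\beta_{kl}\,x^i_k+\varepsilon^i_l,$$

where $\beta_{kl}\sim\mathcal N(0,1)$, $x_k^i\sim\mathcal N(0,\sigma_k^2)$ and $\varepsilon_l^i\sim\mathcal N(0,u)$ are mutually independent. The variances $\sigma_k^2>0$ and $u\ge0$ are known. Write $S(\mathcal A)\equiv\sum_{k\in\mathcal A}\sigma_k^2$ and normalize $S(\mathcal I)+u=1$. The baseline model of Colla Rizzi (2025) has $q=1$, $u=0$ and $\mathcal I=\mathbb N$.

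**Notation.** For a sample of $n$ individuals, $Y$ is the $n\times q$ matrix of outcomes, $X$ is the matrix with columns $x_k\in\mathbb R^n$, and $\beta_k\equiv(\beta_{kl})_l\in\mathbb R^q$. Given $X$, the columns of $Y$ are independent $\mathcal N(0,K)$ vectors, where

$$K\equiv XX'+uI_n.$$

I assume throughout that $u>0$ or $|\mathcal I|\ge n$, so that $K$ is almost surely invertible.

### 2.2 Dataset Design and Value

A *design* is a triple $(n,\mathcal T,\mathcal P)$, where $\mathcal P\subseteq\mathcal T\subseteq\mathcal I$ and the sets $\mathcal P,\mathcal T$ are finite and nonempty. The agent observes $Y$ and the training covariates $X_{\mathcal T}$. For a new individual, she observes the prediction covariates in $\mathcal P$ and none of his outcomes. The number of omitted covariates is

$$r\equiv|\mathcal I\setminus\mathcal T|\le\infty.$$

**Definition 1.** The *value* $V_q(n,\mathcal T,\mathcal P)$ is the largest attainable reduction in expected squared prediction error, per target. The *total value* is $qV_q$. The *benchmark* $V^*(n,\mathcal P)$ is the value when all of $X$ is observed in training.

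I also use the value of $N$ observations on one target when the only covariates are those in $\mathcal T$ and the noise is Gaussian with variance $\omega$:

$$V^\circ(N,\mathcal T,\mathcal P;\omega)\equiv\sum_{k\in\mathcal P}\sigma_k^2\,\mathbb E\left[x_k'(X_{\mathcal T}X_{\mathcal T}'+\omega I_N)^{-1}x_k\right].$$

Here $X_{\mathcal T}$ has $N$ rows, and $\omega=0$ is understood as a limit. This expression is at most $S(\mathcal P)$, and it weakly falls when $\omega$ rises or $\mathcal T$ expands. Proposition 2 of Colla Rizzi (2025) assigns a design the value $V^\circ(n,\mathcal T,\mathcal P;1-S(\mathcal T))$.

## 3 Inference

If the agent observed $X$, her estimate of $\beta_k$ would be $\beta_k^*\equiv Y'K^{-1}x_k$. Define the information on $\beta_k$ under the design and under the benchmark by

$$\tau_k\equiv\frac1q\,\mathbb E\big\|\mathbb E[\beta_k\mid Y,X_{\mathcal T}]\big\|^2,\qquad \tau_k^*\equiv\mathbb E[x_k'K^{-1}x_k].$$

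**Lemma 1 (Value of a Design).** *The values are $V_q=\sum_{k\in\mathcal P}\sigma_k^2\tau_k$ and $V^*=\sum_{k\in\mathcal P}\sigma_k^2\tau_k^*$. The first is nondecreasing in $\mathcal T$ and $q$, and the second does not depend on $q$. Moreover,*

$$q(\tau_k^*-\tau_k)=\min_{\hat\beta}\ \mathbb E\|\beta_k^*-\hat\beta(Y,X_{\mathcal T})\|^2.\tag{1}$$

The other covariates enter $\beta_k^*$ only through $K$. Since $K$ is the covariance matrix of each column of $Y$, the agent can estimate it from outcomes alone.

**Lemma 2 (Efron and Morris).** *Let $Y$ be $n\times q$ with independent $\mathcal N(0,K)$ columns, where $K$ is fixed and invertible and $q\ge n+2$. Then*

$$\Delta\equiv K^{-1}Y-(q-n-1)(YY')^{-1}Y\quad\text{satisfies}\quad\mathbb E[\Delta\Delta']=(n+1)K^{-1}.$$

This suggests the estimator

$$\hat\beta_k=(q-n-1)\,Y'(YY')^{-1}x_k,\tag{2}$$

which uses no covariate other than $k$ and no knowledge of the variances.

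## 4 Dataset Design

### 4.1 The Worst Case

**Proposition 1 (Exact Guarantee).** *For every $n,q\ge1$,*

$$\inf\frac{V_q(n,\mathcal T,\mathcal P)}{V^*(n,\mathcal P)}=\max\left\{0,\ 1-\frac{n+1}{q}\right\},$$

*where the infimum is over all variances and all $\mathcal P\subseteq\mathcal T\subseteq\mathcal I$. It is approached with $u=0$, $\mathcal T=\mathcal P=\{1\}$, $n+1$ omitted covariates of equal variance, and $\sigma_1^2\to0$.*

Thus all the omitted covariates together add at most $(n+1)V^*$ to the total value, however many targets there are.

The extremal economy explains the number $n+1$. To escape the omitted covariates, the agent must discard $n-1$ of the $q$ directions in the space of targets. In the remaining directions she does not know the noise level, and estimating it costs the equivalent of two more.

### 4.2 Large Samples

Proposition 1 gives no guarantee when individuals outnumber targets. In that case the agent can learn how the noise is correlated across targets. Its covariance matrix, given the parameters, is

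$$\Omega_{\mathcal T}\equiv uI_q+\sum_{k\notin\mathcal T}\sigma_k^2\beta_k\beta_k'.$$

Let $\omega_1\le\dots\le\omega_q$ be its eigenvalues, and set $\bar V_q\equiv q^{-1}\,\mathbb E\sum_{l}V^\circ(n,\mathcal T,\mathcal P;\omega_l)$.

**Proposition 2 (Large Samples).** *Every design satisfies $V_q\le\bar V_q$. If $|\mathcal T|\le n$, then also*

$$V_q\ge\left(1-\frac{q+1}{n-|\mathcal T|+1}\right)\bar V_q,$$

*and, for every finite $\mathcal T'\supseteq\mathcal T$,*

$$V_q(n,\mathcal T',\mathcal P)-V_q(n,\mathcal T,\mathcal P)\le\left(\frac{|\mathcal T'\setminus\mathcal T|}{q}+\frac{q+1}{n-|\mathcal T|+1}\right)S(\mathcal P).$$

The single noise level $1-S(\mathcal T)$ is replaced by $q$ noise levels. An omitted covariate contaminates only one direction among the $q$, however large its variance.

### 4.3 Few Omitted Covariates

The next bound imposes no relation between $n$ and $q$.

**Proposition 3 (A Rate Free of the Sample Size).** *There is a universal constant $C$ such that every design with $|\mathcal T|\le n/2$ and $r<\infty$ satisfies*

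$$V_q(n,\mathcal T,\mathcal P)\ge\left(1-\frac{Cr}{q}\right)V^*(n,\mathcal P).$$

*Conversely, for all $q$ and $1\le r<n$, the infimum of $V_q/V^*$ over such designs and all variances is at most $\max\{0,1-r/q\}$.*

The estimator removes $r$ principal components and shrinks what is left. Those components may miss a weak covariate entirely. The proof shows that whatever they miss would also have been of little use to an agent who observed it.

### 4.4 Many Targets

I now compute the leading term of the loss for every design. Define

$$\Phi(\mathcal T)\equiv\begin{cases}(n-r+1)\,V^\circ(n-r,\mathcal T,\mathcal P;u)&\text{if }r<n,\\[2pt]0&\text{if }r\ge n.\end{cases}$$

**Proposition 4 (Limiting Total Loss).** *For fixed variances and a fixed design,*

$$\lim_{q\to\infty}q\left[V^*(n,\mathcal P)-V_q(n,\mathcal T,\mathcal P)\right]=(n+1)V^*(n,\mathcal P)-\Phi(\mathcal T).$$

*The limit is at least $\min\{r,n\}\,V^*(n,\mathcal P)$.*

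The first term is the loss of estimator (2). The second is what the agent recovers with her training covariates. On the subspace orthogonal to the omitted covariates, her own data determine $K$, so she can remove the sampling error there. That subspace disappears once $r\ge n$.

**Corollary 1 (Vanishing Total Value).** *Fix $n$, the variances, and finite sets $\mathcal P\subseteq\mathcal T\subseteq\mathcal T'$ with $|\mathcal I\setminus\mathcal T'|\ge n$. Then, as $q\to\infty$,*

$$q\left[V_q(n,\mathcal T',\mathcal P)-V_q(n,\mathcal T,\mathcal P)\right]\to0.$$

The condition on omitted covariates always holds when $\mathcal I=\mathbb N$. When fewer than $n$ are omitted, training covariates matter in the limit, but their ranking changes.

**Corollary 2 (Reversed Selection).** *Let $\mathcal I$ be finite. Fix $n$, the variances, $\mathcal P$, and a training size $t$ with $|\mathcal I|-t<n$. For all sufficiently large $q$, every optimal $\mathcal T\supseteq\mathcal P$ of size $t$ adds to $\mathcal P$ the covariates of lowest variance.*

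Any added covariate enlarges the known subspace by one dimension. A more variable one uses up more of that subspace in the estimation of its own parameters. Hence the ranking in Proposition 8 of Colla Rizzi (2025) is reversed for covariates used only in training. His Corollary 4, on economies of scope, can fail as well.

**Corollary 3 (Diseconomies of Scope).** *For every $n\ge2$, there is an economy with three covariates such that, with $\mathcal P=\{1\}$ and all sufficiently large $q$,*

$$V_q(n,\{1,2,3\},\mathcal P)-V_q(n,\{1,2\},\mathcal P)<V_q(n,\{1,3\},\mathcal P)-V_q(n,\{1\},\mathcal P).$$

In Corollaries 2 and 3, how large $q$ must be depends on $n$ and on the variances.

Proposition 4 also shows that Proposition 3 needs some restriction on $|\mathcal T|$. Take $u=0$ and $n+1$ covariates with variances proportional to $(1,\dots,1,\epsilon,\epsilon^2)$. Let $\mathcal T=\{1,\dots,n\}$ and $\mathcal P=\{n\}$. As $\epsilon\to0$, we have $V^*/\sigma_n^2\to1$ and $\Phi(\mathcal T)/\sigma_n^2\to0$. A single omitted covariate then costs a share close to $(n+1)/q$ for large $q$.

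## 5 Application: Data-Driven Acquisitions

Consider the acquisition game of Colla Rizzi (2025, Section 6.1), with $q$ targets. An incumbent $I$ and an entrant $E$ observe the same outcomes on the same $n$ individuals and hold disjoint covariate sets. Each extracts the full value of its predictions. Let $V_I$ and $V_E$ be their values per target, and let $V_{IE}$ be the value of the design $(n,\mathcal T_I\cup\mathcal T_E,\mathcal P_I\cup\mathcal P_E)$. The gain from the acquisition is

$$G_q\equiv q\,(V_{IE}-V_I-V_E).$$

If targets were estimated one at a time, the gain would be $qG_1$. Joint estimation changes its order of magnitude.

**Proposition 5 (Gain from an Acquisition).**

1. *For all $q$, $\ 0\le G_q\le(n+1)V_{IE}$.*
2. *If each firm trains on at most $n/2$ covariates and omits at most $r$, then $G_q\le Cr\,V_{IE}$.*
3. *If the merged firm omits at least $n$ covariates, then $G_q\to0$ as $q\to\infty$, holding the designs and variances fixed.*

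In the third case, any fixed positive transaction cost makes the acquisition unprofitable once $q$ is large enough. The number of products that use a dataset is therefore not, by itself, evidence of large efficiencies in training. Those efficiencies should be measured against what each firm can learn from its outcomes jointly.

## 6 Conclusion

In the Gaussian linear model, an agent with many targets can obtain from outcomes the noise reduction that an agent with one target must buy. The worst-case share of value lost by omitting training covariates is exactly $\min\{1,(n+1)/q\}$. If at most $n/2$ covariates are collected and $r$ are omitted, it is at most $Cr/q$. These limits concern training only: covariates observed on the new individual keep their value.

Two questions remain open. The first is whether a few additional covariates have uniformly small value when $q$ and $n$ are large and comparable and many others stay omitted. The second is what happens when each individual reveals only some of his outcomes, as in most recommendation data.

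## A Proofs

Multiplying all the $\sigma_k^2$ and $u$ by a common factor leaves $\tau_k$ and $\tau_k^*$ unchanged, so examples need not be normalized. Let $\mathcal O\equiv\mathcal I\setminus\mathcal T$, and let $B_{\mathcal A}$ be the matrix with rows $\beta_k'$, $k\in\mathcal A$. For matrices, $\|\cdot\|$ is the operator norm.

I use four known facts about an $a\times b$ matrix $G$ of independent standard normals.

- **(F1)** If $b\ge a+2$, then $\mathbb E(GG')^{-1}=I_a/(b-a-1)$. This is the mean of the inverse Wishart distribution.
- **(F2)** The deviation $\delta\equiv\|(GG')^{1/2}-\sqrt b\,I_a\|$ satisfies $\Pr(\delta>\sqrt a+s)\le2e^{-s^2/2}$ for $s\ge0$ (Davidson and Szarek 2001, Theorem II.13). For $a>b$, only their bound on the largest singular value is needed.
- **(F3)** If $b\ge a+4$ and $s\ge1$, the pseudo-inverse satisfies $\Pr\big(\|G^+\|\ge se\sqrt b/(b-a+1)\big)\le s^{-(b-a+1)}$ (Halko, Martinsson, and Tropp 2011, Proposition 10.4).
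- **(F4)** For fixed $a$ and $b\to\infty$, $\sqrt b\,(GG'/b-I_a)$ converges in total variation to a symmetric matrix $W$. Its entries on and above the diagonal are independent centered normals, with variance 2 on the diagonal and 1 off it (see Bubeck et al. 2016). The law of $W$ is invariant under orthogonal conjugation, and $\mathbb EW^2=(a+1)I_a$.

### Proof of Lemma 1

The optimal prediction of target $l$ is its posterior mean, $\sum_{k\in\mathcal P}x_k^{\rm new}\,\mathbb E[\beta_{kl}\mid Y,X_{\mathcal T}]$. The reduction in loss is its second moment. The new covariates are independent of each other and of the training data, which gives the formula for $V_q$.

Gaussian conditioning gives $\mathbb E[\beta_k\mid Y,X]=\beta_k^*$ and $\mathbb E\|\beta_k^*\|^2=q\tau_k^*$. Monotonicity follows from Jensen's inequality and the symmetry among targets. Finally, $\mathbb E[\beta_k\mid Y,X_{\mathcal T}]$ is the orthogonal projection of $\beta_k^*$ on functions of $(Y,X_{\mathcal T})$, which gives (1). ∎

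### Proof of Lemma 2

With $c=q-n-1$,

$$\Delta\Delta'=K^{-1}YY'K^{-1}-2cK^{-1}+c^2(YY')^{-1}.$$

By (F1), its mean is $(q-2c+c)K^{-1}=(n+1)K^{-1}$. ∎

### Proof of Proposition 1

For $q\ge n+2$, use estimator (2) in (1). Its error is $\Delta'x_k$, so Lemma 2, applied given $X$, yields $q(\tau_k^*-\tau_k)\le(n+1)\tau_k^*$. This proves the guarantee, which is trivial for $q\le n+1$.

For sharpness, monotonicity in $q$ allows us to assume $q\ge n+1$. Put $m\equiv q-n+1\ge2$. Let $u=0$ and $\sigma_1=\sigma$, and give each of the $n+1$ omitted covariates variance one. Constants in $O(\cdot)$ below do not depend on $\sigma$.

*Step 1: reduction to one individual.* Rotate the sample so that $x_1=\alpha e_1$, where $\alpha^2\sim\sigma^2\chi_n^2$. Reveal to the agent the omitted covariates of rotated individuals $2,\dots,n$. This can only help her. Rotate the omitted covariates so that these $n-1$ vectors span the first $n-1$ coordinates.

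Rows $2,\dots,n$ of $Y$ then reveal exactly the first $n-1$ rows $F$ of the rotated $B_{\mathcal O}$. The first row of $Y$ is

$$y=\alpha\beta_1+F'\xi+\sqrt v\,\zeta,$$

where $F$, $\xi$ and $\zeta$ are standard normal and $v\sim\chi_2^2$. These variables, $\alpha$ and $\beta_1$ are mutually independent. The agent's relevant information is $\mathcal G\equiv(\alpha,F,y)$.

Put $w\equiv\alpha^2+v$. In the benchmark, $\xi$ and $v$ are known, so $\tau_1^*=\mathbb E[\alpha^2/w]$. Since $\mathbb E[1/v]=\infty$, monotone convergence gives

$$\tau_1^*/\sigma^2\to\infty\quad\text{as }\sigma\to0.\tag{3}$$

*Step 2: the first $n-1$ directions.* Split $y=y_\parallel+y_\perp$ along the row space of $F$ and its complement. Let $f_j$ be the eigenvalues of $FF'$. By (F1), $\mathbb E\sum_j1/f_j<\infty$.

We have $\mathbb E[\beta_1\mid\mathcal G,v]=\alpha(wI+F'F)^{-1}y$. Its parallel part has mean square $\mathbb E\sum_j\alpha^2/(w+f_j)=O(\sigma^2)$. Its perpendicular part is $\alpha y_\perp/w$, with mean square $m\tau_1^*$. Projecting on functions of $\mathcal G$ gives

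$$q\tau_1\le O(\sigma^2)+m\tau_1^*-R,\qquad R\equiv\mathbb E\left[\alpha^2\|y_\perp\|^2\big(1/w-\mathbb E[1/w\mid\mathcal G]\big)^2\right].\tag{4}$$

*Step 3: the last two directions.* The variable $\chi\equiv\|y_\perp\|^2/w$ is $\chi^2_m$ and independent of $(\alpha,F,v,y_\parallel)$. Given $(\alpha,F)$, the density of $(v,y)$ is

$$p\propto e^{-v/2}\,w^{-m/2}e^{-\|y_\perp\|^2/(2w)}\,p_\parallel(y_\parallel\mid v).$$

Given $(\alpha,F,v)$, the score $s\equiv\partial_v\log p_\parallel$ has mean zero and variance $\frac12\sum_j(w+f_j)^{-2}$. Fix $\epsilon>0$ and differentiate at fixed $y$ to define

$$\Psi\equiv\frac{\partial_v(v\chi^\epsilon p)}{p}=\chi^\epsilon\left[\frac{v}{2w}(\chi-m+2-2\epsilon)+\frac{\alpha^2}{w}+v\Big(s-\frac12\Big)\right].$$

The function $v\chi^\epsilon p$ vanishes at $v=0$ and at infinity. Integration by parts therefore gives

$$\mathbb E\left[\alpha^2\big(1/w-\mathbb E[1/w\mid\mathcal G]\big)\Psi\right]=\mathbb E\left[\frac{\alpha^2v\chi^\epsilon}{w^2}\right]=\mathbb E[\chi^\epsilon]\,\tau_1^*-O(\sigma^2).$$

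The last equality uses $\mathbb E[\alpha^2/w^2\mid\alpha]\le1/2$, which holds because the density of $v$ is at most $1/2$.

By Cauchy–Schwarz, the left side is at most $R^{1/2}\,\mathbb E[\alpha^2\Psi^2/(w\chi)]^{1/2}$. Consider the three terms of $\Psi$ in this weighted norm. The first has squared norm at most $b_\epsilon\tau_1^*$, where

$$b_\epsilon\equiv\frac14\mathbb E\left[\chi^{2\epsilon-1}(\chi-m+2-2\epsilon)^2\right]=\frac{\mathbb E[\chi^{2\epsilon}]}4\left(2+\frac{4\epsilon^2}{m-2+4\epsilon}\right).$$

The other two have squared norm $O(\sigma^2)$. Indeed, $\mathbb E\chi^{2\epsilon-1}<\infty$, $\ \mathbb E[\alpha^4/w^3\mid\alpha]\le1/4$, and

$$\mathbb E\left[\frac{v^2(s-1/2)^2}{w}\,\Big|\,\alpha\right]\le\frac12+\frac12\,\mathbb E\sum_j\frac1{f_j}.$$

By (3) and the triangle inequality, $\liminf_{\sigma\to0}R/\tau_1^*\ge\mathbb E[\chi^\epsilon]^2/b_\epsilon$. This tends to 2 as $\epsilon\to0$. Then (4) gives $\limsup_{\sigma\to0}\tau_1/\tau_1^*\le(m-2)/q=1-(n+1)/q$. ∎

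### A Decomposition by Rows

Suppose $t\equiv|\mathcal T|\le n$, and condition on $X_{\mathcal T}$. Rotate the sample so that its singular value decomposition is $X_{\mathcal T}=\sum_{i\le t}\sqrt{a_i}\,e_iv_i'$. Put $b_i\equiv B_{\mathcal T}'v_i$, and set $a_i=0$ for $i>t$. The rows of $Y$ become

$$y_i=\sqrt{a_i}\,b_i+B_{\mathcal O}'\xi_i+\varepsilon_i.\tag{5}$$

Here $b_i\sim\mathcal N(0,I_q)$, $\xi_i\sim\mathcal N(0,\Sigma)$ with $\Sigma\equiv\operatorname{diag}(\sigma_k^2)_{k\in\mathcal O}$, and $\varepsilon_i\sim\mathcal N(0,uI_q)$. They are independent of each other and of $B_{\mathcal O}$.

**Lemma 3.** *Let $\mathcal F$ be $Y$, $(Y,X)$ or $(Y,\Omega_{\mathcal T})$. Given $X_{\mathcal T}$, for each $k\in\mathcal T$,*

$$\mathbb E\big\|\mathbb E[\beta_k\mid\mathcal F]\big\|^2=\sum_{i\le t}v_{ik}^2\,\mathbb E\big\|\mathbb E[b_i\mid\mathcal F]\big\|^2.$$

*Proof.* We have $\beta_k=\sum_iv_{ik}b_i$. Changing the sign of $(b_i,\xi_i,\varepsilon_i)$ preserves the joint law and maps $\mathcal F$ bijectively to itself. It changes the sign of $\mathbb E[b_i\mid\mathcal F]$ and leaves $\mathbb E[b_j\mid\mathcal F]$ unchanged for $j\ne i$. Hence the cross terms have mean zero. ∎

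It therefore suffices to compare information sets one row at a time.

### Proof of Proposition 2

Reveal $\Omega_{\mathcal T}$ and rotate the targets to its eigenbasis. The problem splits into $q$ independent regressions with noise variances $\omega_l$. Its value is $\bar V_q$, so $V_q\le\bar V_q$.

For the lower bound, put $N\equiv n-t$. We may assume $N\ge q+1$. Fix $i\le t$ in (5), and let $H\equiv a_iI_q+\Omega_{\mathcal T}$. An agent who knows $\Omega_{\mathcal T}$ estimates $b_i$ by $\sqrt{a_i}H^{-1}y_i$, which has conditional mean square $a_i\operatorname{tr}H^{-1}$.

An agent who does not know it can add independent $\mathcal N(0,a_iI_q)$ noise to each of the last $N$ rows. Together with $y_i$, she then has $N+1$ vectors that are independent $\mathcal N(0,H)$ given $\Omega_{\mathcal T}$. Apply Lemma 2 with $(n,q,K)$ replaced by $(q,N+1,H)$. The columns of $\Delta$ are exchangeable, so she approximates $\sqrt{a_i}H^{-1}y_i$ with mean squared error

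$$\frac{q+1}{N+1}\,a_i\operatorname{tr}H^{-1}.$$

On average, the posterior mean does at least as well. The projection identity behind (1) and Lemma 3 give the lower bound.

Finally, let $j\equiv|\mathcal T'\setminus\mathcal T|$. The matrix $\Omega_{\mathcal T}-\Omega_{\mathcal T'}$ has rank at most $j$, so $\omega_l(\Omega_{\mathcal T})\le\omega_{l+j}(\Omega_{\mathcal T'})$ for $l\le q-j$. Pair these terms and use the monotonicity of $V^\circ$ in $\omega$ and $\mathcal T$. Each unpaired term is at most $S(\mathcal P)$, so

$$\bar V_q(\mathcal T')-\bar V_q(\mathcal T)\le jS(\mathcal P)/q.$$

Combining this with the first two bounds gives the last claim. ∎

### Proof of Proposition 3

The case $r=0$ is trivial. If $16r\ge n$, Proposition 1 gives the bound with $C=17$. We may therefore assume $1\le r<n/16$. Then $|\mathcal I|<n$, so $u>0$. We may also assume $m\equiv q-r\ge3$, since otherwise the bound is vacuous. Below, $C_1$ and $C_2$ are universal constants.

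*Step 1: the benchmark.* Divide row $j$ of (5) by $\sqrt{a_j+u}$ to get

$$z_j=B_{\mathcal O}'\ell_j+\eta_j,\qquad \ell_j\equiv\xi_j/\sqrt{a_j+u},\qquad\eta_j\sim\mathcal N(0,I_q).$$

Fix $i\le t$. The vector $b_i$ equals $\sqrt{a_i/(a_i+u)}\,\eta_i$ plus a centered vector independent of $(Y,X)$. By Lemma 3, it suffices to compare estimates of $\eta_i$.

Let $Z$ and $L$ stack the rows $z_j'$ and $\ell_j'$ for $j\ne i$. Define

$$\hat B\equiv(I+L'L)^{-1}L'Z,\qquad\mu\equiv\hat B'\ell_i,\qquad w\equiv1+\ell_i'(I+L'L)^{-1}\ell_i.$$

Given $(Z,X)$, we have $z_i\sim\mathcal N(\mu,wI_q)$. The benchmark estimate of $\eta_i$ is $(z_i-\mu)/w$, and its mean square is $q\,\mathbb E[1/w]$.

The last $N\equiv n-t>8r$ rows of $L$ form the matrix $\Gamma\Sigma^{1/2}/\sqrt u$, where $\Gamma$ is $N\times r$ and standard normal. With $\lambda\equiv\lambda_{\min}(\Gamma'\Gamma)$,

$$L'L\succeq\Sigma^{1/2}\Gamma'\Gamma\Sigma^{1/2}/u\succeq\lambda\Sigma/u.\tag{6}$$

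By (F1), $\mathbb Ew\le1+r/(N-r-1)\le2$. Hence $\mathbb E[1/w]\ge1/2$.

*Step 2: a feasible estimate.* Let $\Pi$ project on the orthogonal complement of the top $r$ right singular vectors of $Z$. Put $h\equiv\Pi z_i$ and $\hat\eta\equiv(m-2)h/\|h\|^2$. Gaussian integration by parts, given $(Z,X)$, yields

$$\mathbb E\langle\eta_i,\hat\eta\rangle=\mathbb E\langle(z_i-\mu)/w,\hat\eta\rangle=(m-2)^2\,\mathbb E\|h\|^{-2}=\mathbb E\|\hat\eta\|^2.$$

Now $\mathbb E\|\mathbb E[\eta_i\mid Y]\|^2\ge2\mathbb E\langle\eta_i,\hat\eta\rangle-\mathbb E\|\hat\eta\|^2$. Conditional Jensen and $w\ge1$ then give

$$\mathbb E\big\|\mathbb E[\eta_i\mid Y]\big\|^2\ge\mathbb E\frac{(m-2)^2}{mw+\|\Pi\mu\|^2}\ge(m-4)\,\mathbb E[1/w]-\mathbb E\|\Pi\mu\|^2.\tag{7}$$

*Step 3: what the principal components miss.* Let $H\equiv I+LL'$. Then $L\hat B=(I-H^{-1})Z$, and $Z=H^{1/2}G$ with $G$ standard normal and independent of $L$. Let $\delta\equiv\|(GG')^{1/2}-\sqrt q\,I\|$. I claim that

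$$\|(I-H^{-1})Z\Pi\|\le6\delta.\tag{8}$$

Since $Z-G$ has rank at most $r$, every singular value of $Z$ beyond the $r$th is at most $\|G\|\le\sqrt q+\delta$. If $\delta\ge\sqrt q/2$, then (8) follows from $\|Z\Pi\|\le3\delta$ and $\|I-H^{-1}\|\le1$.

Suppose instead that $\delta<\sqrt q/2$. Then $ZZ'\succeq(\sqrt q-\delta)^2I$, because $H\succeq I$. Write

$$(I-H^{-1})Z\Pi=\big(Z-q(ZZ')^{-1}Z\big)\Pi+H^{-1/2}\big(q(GG')^{-1}G-G\big)\Pi.$$

Each term has norm at most $\max\{|s-q/s|:|s-\sqrt q|\le\delta\}\le3\delta$. This proves (8).

The vector $\ell_i$ is independent of $(Z,L)$, and its covariance is at most $\Sigma/u$. By (6), (8) and $\operatorname{rank}L\le r$,

$$\mathbb E\big[\|\Pi\mu\|^2\mid Z,L\big]\le\|L\hat B\Pi\|_F^2/\lambda\le36\,r\delta^2/\lambda.$$

The variables $\delta$ and $\lambda$ are independent. Facts (F2) and (F3) give $\mathbb E\delta^2\le C_1n$ and $\mathbb E[1/\lambda]\le C_1/n$. Thus $\mathbb E\|\Pi\mu\|^2\le C_2r$. By (7), the agent obtains at least the share $1-(r+4+2C_2r)/q$ of the benchmark, which proves the bound.

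*Step 4: sharpness.* Take $\mathcal T=\mathcal P=\{1\}$, $\sigma_1^2=\epsilon$, $u=\epsilon^2$, and $r<n$ omitted covariates of variance one. In the benchmark, the agent can project the sample off the omitted covariates. Hence

$$\tau_1^*\ge\mathbb E\frac{\chi^2_{n-r}}{\chi^2_{n-r}+\epsilon}\to1\quad\text{as }\epsilon\to0.$$

By Proposition 2, $\tau_1\le q^{-1}\sum_l\mathbb E[\epsilon\chi_n^2/(\epsilon\chi_n^2+\omega_l)]$. Almost surely, $\min\{r,q\}$ of the $\omega_l$ have positive limits. Therefore $\limsup\tau_1\le\max\{0,1-r/q\}$. ∎

### Proof of Proposition 4

Both sides vanish if $r=0$, so let $\rho\equiv\min\{r,n\}\ge1$. Fix $k\in\mathcal P$, write $x=x_k$, and condition on $X_{\mathcal T}$ until the last step. Write $K=A+M$, where $A\equiv X_{\mathcal T}X_{\mathcal T}'+uI$ is known and $M\equiv X_{\mathcal O}X_{\mathcal O}'$ has rank $\rho$.

*Step 1: the error of estimator (2).* For $q\ge n+2$, let $\hat K\equiv YY'/q$ and $Z_q\equiv\sqrt q(\hat K-K)$. Then $\beta_k^*-\hat\beta_k=UD_q$, where $U\equiv Y'(YY')^{-1/2}$ and

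$$D_q\equiv\hat K^{-1/2}\Big(Z_q+\frac{n+1}{\sqrt q}K\Big)K^{-1}x.$$

The matrix $U$ is observed and has orthonormal columns, and $\hat K$ is sufficient for $K$. The conditional version of the minimum in (1) is therefore

$$\mathbb E\|D_q-\mathbb E[D_q\mid\hat K]\|^2.\tag{9}$$

By (F4), $(M,Z_q)$ converges in total variation to $(M,Z)$, where $Z=K^{1/2}WK^{1/2}$ and $W$ is independent of $M$. Put $g\equiv K^{-1/2}x$ and $D\equiv Wg=K^{-1/2}ZK^{-1}x$. By Lemma 2 and (F4),

$$\mathbb E\|D_q\|^2=(n+1)\,\mathbb E\|g\|^2=\mathbb E\|D\|^2.\tag{10}$$

*Step 2: what the agent observes in the limit.* For a symmetric matrix, let the superscript $\flat$ denote the distinct entries in its first $\rho$ rows. Let $\sharp$ denote its remaining diagonal block, which is empty if $\rho=n$.

The vector $\theta\equiv M^\flat$ has a Lebesgue density. If $r<n$, split $X_{\mathcal O}$ into its first $r$ rows $X_1$ and the rest $X_2$. Then $X_1X_1'$ has a density, and so does $X_1X_2'$ given $X_1$. If $r\ge n$, the contribution of $n$ omitted covariates to $M$ has a density and is independent of the remainder.

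Since $M$ has rank $\rho$, we have $M^\sharp=\psi(\theta)\equiv M_{21}M_{11}^{-1}M_{12}$. Observing $\hat K$ is equivalent to observing

$$\theta_q\equiv(\hat K-A)^\flat=\theta+Z_q^\flat/\sqrt q$$

and

$$N_q\equiv\sqrt q\big[(\hat K-A)^\sharp-\psi(\theta_q)\big]=Z_q^\sharp-\sqrt q\big[\psi(\theta_q)-\psi(\theta)\big].$$

The map $F_q:(\theta,Z_q^\flat,Z_q^\sharp)\mapsto(\theta_q,Z_q^\flat,N_q)$ is a composition of two shears, so it preserves Lebesgue measure. It converges almost everywhere to the shear

$$F:(\theta,Z^\flat,Z^\sharp)\mapsto(\theta,Z^\flat,N),\qquad N\equiv Z^\sharp-\psi'(\theta)Z^\flat,$$

and $F_q^{-1}\to F^{-1}$ almost everywhere as well.

For a continuous density $f$, Scheffé's lemma gives $f\circ F_q^{-1}\to f\circ F^{-1}$ in $L^1$. Approximation in $L^1$ extends this to every density. With Step 1, it follows that

$$(\theta_q,Z_q^\flat,N_q)\to(\theta,Z^\flat,N)\quad\text{in total variation.}$$

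Couple the two triples so that they agree with probability tending to one. The vector $D$ is an almost surely continuous function of the second triple. The same function of the first triple differs from $D_q$ by $o_P(1)$. Thus $D_q-D\to0$ in probability, and by (10) also in $L^2$.

It follows that (9) converges to $\mathbb E\|D-\mathbb E[D\mid\theta,N]\|^2$. To see this, approximate $D$ in $L^2$ by a vector with norm at most $c$. For that vector it suffices to consider estimates with norm at most $c$. The two minimal mean squared errors then differ by at most $4c^2\Pr[(\theta_q,N_q)\ne(\theta,N)]$, which tends to zero.

*Step 3: evaluation.* If $r\ge n$, then $N$ is empty and $\mathbb E[D\mid\theta]=0$. The limit of (9) is $(n+1)\mathbb E\|g\|^2$.

If $r<n$, differentiating $\psi$ gives

$$N=J'ZJ,\qquad J\equiv\begin{pmatrix}-M_{11}^{-1}M_{12}\\ I\end{pmatrix},$$

and the columns of $J$ span $\ker M$. Let $Q$ project orthogonally on $K^{1/2}\ker M$. Given $M$, observing $N$ is equivalent to observing $QWQ$. By (F4), $\mathbb E[D\mid\theta,N]=QWQg$, whose mean square is $(n-r+1)\,\mathbb E\|Qg\|^2$. Moreover,

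$$\|Qg\|^2=x'J(J'KJ)^{-1}J'x=x'J(J'AJ)^{-1}J'x.\tag{11}$$

Now average over $X_{\mathcal T}$. Dominated convergence applies because $\|g\|\le1$. Expression (11) is unchanged if $J$ is replaced by an orthonormal basis of $\ker M$. Such a basis is independent of $X_{\mathcal T}$, so $J'X_{\mathcal T}$ is distributed as a sample of $n-r$ individuals.

Multiplying by $\sigma_k^2$ and summing over $\mathcal P$ therefore turns $\mathbb E\|g\|^2$ into $V^*$, and $\mathbb E\|Qg\|^2$ into $V^\circ(n-r,\mathcal T,\mathcal P;u)$. This proves the formula. The lower bound on the limit follows from $\|Qg\|\le\|g\|$. ∎

### Proofs of Corollaries 1–3

By Proposition 4, for any two training sets containing $\mathcal P$,

$$q\left[V_q(n,\mathcal T',\mathcal P)-V_q(n,\mathcal T,\mathcal P)\right]\to\Phi(\mathcal T')-\Phi(\mathcal T).$$

In Corollary 1, both terms on the right are zero.

In Corollary 2, all candidate sets have the same $r<n$. Consider a sample of size $n-r$, with $A=X_{\mathcal T}X_{\mathcal T}'+uI$. For $j\in\mathcal T\setminus\mathcal P$, write $x_j=\sigma_jg_j$. For $k\in\mathcal P$, the derivative of $x_k'A^{-1}x_k$ with respect to $\sigma_j^2$ is $-(x_k'A^{-1}g_j)^2$, which is almost surely negative. Replacing $j$ by a less variable covariate thus strictly raises $\Phi$. There are finitely many candidate sets, so the claim holds for large $q$.

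For Corollary 3, let $\sigma_1^2=1$, $u>0$ and $\sigma_2=\sigma_3$. Put $c_N\equiv\mathbb E[u/(u+\chi_N^2)]$, with $c_0=1$. As $\sigma_2\to0$,

$$\Phi(\{1,2\})+\Phi(\{1,3\})-\Phi(\{1,2,3\})-\Phi(\{1\})\to(n+1)c_n-2nc_{n-1}+(n-1)c_{n-2}.$$

With $z\equiv(1+2s)^{-1/2}$, the Laplace transform of $\chi^2_N$ shows that the right side equals

$$u\int_0^\infty e^{-us}z^{n-2}\left[(n+1)z^2-2nz+n-1\right]ds.$$

For $n\ge5$, the integral tends, as $u\to0$, to

$$\frac{n+1}{n-2}-\frac{2n}{n-3}+\frac{n-1}{n-4}=\frac6{(n-2)(n-3)(n-4)}>0.$$

For $2\le n\le4$ it tends to $+\infty$, because at $u=0$ the integrand is eventually positive and not integrable. Choose $u$ small, then $\sigma_2$ small, and then $q$ large. ∎

### Proof of Proposition 5

By Lemma 1, values are additive over prediction covariates and monotone in training covariates. Hence $G_q\ge0$.

Suppose each firm obtains at least a share $1-c/q$ of its benchmark. If $q\ge c$, then

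$$V_I+V_E\ge(1-c/q)\,V^*(n,\mathcal P_I\cup\mathcal P_E)\ge(1-c/q)\,V_{IE},$$

so $G_q\le cV_{IE}$. If $q<c$, the same bound is trivial. Propositions 1 and 3 supply $c=n+1$ and $c=Cr$, respectively. The third claim follows by applying Corollary 1 to each firm with $\mathcal T'=\mathcal T_I\cup\mathcal T_E$. ∎
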